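# A Standard Form for Piecewise Linear Functions: Unique and Nearly Shortest Sums of Hinging Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract** Every continuous piecewise linear function on $R^n$ with finitely many pieces is known to be a linear combination of maxima of at most $n+1$ affine functions. Such a representation is not unique, and the known bounds on its length concern the worst case. This paper gives an explicit family of maxima in which every such function has exactly one expansion. The expansion uses the least possible number of arguments per term. It is at most $K_r$ times as long as any representation of the same function with at most $r$ affine functions per term, where $K_r$ depends on neither the function nor the dimension, and $K_3=10$. For fixed $r$ it can be computed in polynomial time from any such representation with rational data, whereas finding a shortest representation is NP-hard already in the plane. Finally, a planar function with $p\ge4$ connected pieces is a sum of $2p-4$ nested maxima and minima of three affine functions. This number is best possible and replaces the known bound $9p$.

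**Key words** Piecewise linear, hinging hyperplanes, unique representation, shortest representation

## 1 Introduction

A nonlinear model is usually a sum of basis functions taken from a parameterized family. Three properties of the family matter: which functions it can represent, whether a function determines its parameters, and how many terms are needed.

For continuous piecewise linear (PWL) functions the first question is settled. Breiman's hinging hyperplanes [1] do not represent all of them, even in the plane [2]. Li, Wang and Wang [3] showed that seven kinds of maxima and minima of at most three affine functions suffice in the plane. Wang and Sun [4] proved that signed maxima of $n+1$ affine functions suffice on $R^n$. Koutschan et al. showed that $n+1$ cannot be lowered [5] and characterized the least number of arguments for a given function [6]. Brunck et al. [7] recently proved that two hidden ReLU layers suffice in every dimension.

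Less is known about the other two questions. A function with $s$ affine components needs $O(s^{n+1})$ terms [5], and Zanotti [8] proved that $9p$ terms suffice for a planar function with $p$ connected pieces. Neither bound compares the result with the shortest representation of the given function. Unique expansions are known once a simplicial partition is fixed [9]. Without a fixed partition, the closest work I know is Funke's basis of the polytope group [10], which corresponds to positively homogeneous PWL functions. That basis is also built one dimension at a time. Its members need not be simplices, that is, maxima of $n+1$ functions, and to my knowledge it comes with no comparison of lengths.

In this paper the theorems of [3] and [4] are strengthened in both respects. An explicit subfamily of the maxima is shown to be a basis (Theorem 1). The expansion of *every* function in this basis is shortest up to a factor that depends only on the number of arguments allowed per term (Theorem 2). A polynomial-time algorithm cannot always find a shortest representation unless P = NP (Theorem 3). The exact worst-case length of the planar model of [3] is also determined (Theorem 4).

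## 2 Deficiency of the Known Models

Throughout, a PWL function is continuous, is defined on all of $R^n$, and has finitely many pieces. A *term of arity $r$* is any expression formed from $r$ affine functions by maxima and minima, with repetitions allowed. The seven kinds of [3] are the functions

$$\max(a,b,c),\quad \min(a,b,c),\quad \max(a,\min(b,c)),\quad \min(a,\max(b,c)),\tag{1}$$

where $a,b,c$ are affine and may coincide. Call them *enhanced hinges*. This class is closed under multiplication by real numbers and addition of affine functions.

Let $\tau_r(f)$ be the least $N$ such that $f$ is an affine function plus a linear combination of $N$ terms of arity at most $r$. Put $\tau_r(f)=\infty$ if there is no such $N$.

The known models have two weaknesses. First, their terms satisfy many relations, such as

$$\max(0,x_1,x_2)+\max(x_1,x_2,x_1+x_2)=\max(0,x_1)+\max(0,x_2)+\max(x_1,x_2).\tag{2}$$

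So a function does not determine its parameters, and two models cannot be compared by inspecting them.

Second, the number of pieces can be a poor guide to the length. A sum of $N$ hinges in general position in the plane has $1+N(N+1)/2$ pieces. A bound that is linear in the number of pieces is then quadratic in $N$.

Zorn's lemma extracts some basis from the maxima of [4], but it neither describes that basis nor controls the length of an expansion. The following construction does both.

## 3 Standard Model

A *monic form with pivot $m$* is a function $\ell=x_m+e$, where $e$ is an affine function of $x_{m+1},\dots,x_n$.

**Definition.** *Standard lists* of affine functions, and their pivots, are generated by two rules.

1. If $\ell$ is a monic form with pivot $m$, then $(\ell)$ is standard, with pivot $m$.
2. Let $(b_1,\dots,b_k)$ be standard with all pivots less than $m$, and suppose no $b_j$ involves $x_m$. Let $\ell$ be a monic form with pivot $m$. If $1\le i\le k$ and $\lambda_1,\dots,\lambda_i\in R$ with $\lambda_i\ne0$, then
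$$(b_1+\lambda_1\ell,\ \dots,\ b_i+\lambda_i\ell,\ b_i,\ \dots,\ b_k)\tag{3}$$
is standard, with the additional pivot $m$.

A standard list $(b_1,\dots,b_k)$ defines the *standard maximum* $\max(0,b_1,\dots,b_k)$, of *order* $k$.

By induction, the entries of a standard list span the same space as the $k$ monic forms used to build it. Hence $k\le n$, and the pivots are the pivot columns of the matrix of gradients. In the plane, the standard maxima are the hinges $\max(0,\ell)$ and the functions

$$\max\bigl(0,\ x_1-\alpha+\lambda(x_2-\beta),\ x_1-\alpha\bigr),\qquad\lambda\ne0.$$

The four lemmas below are proved in the Appendix.

**Lemma 1.** Let $(b_1,\dots,b_k)$ be standard with all pivots less than $m$. Let $e_1,\dots,e_k$ be affine functions of $x_m,\dots,x_n$, or constants if $m=n+1$. Then $(b_1+e_1,\dots,b_k+e_k)$ is standard, with the same pivots.

**Lemma 2.** The standard maxima of distinct standard lists are linearly independent modulo affine functions.

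A function therefore has at most one expression as an affine function plus a combination of standard maxima. Call this expression its *standard form*.

For a monic form $\ell$ with pivot $m$, let $\pi$ be the projection onto $\{\ell=0\}$ along the $x_m$ axis. Define a linear operator by

$$(J_\ell g)(\boldsymbol x)=\begin{cases}g(\boldsymbol x)-g(\pi\boldsymbol x),&\ell(\boldsymbol x)>0,\\0,&\ell(\boldsymbol x)\le0.\end{cases}$$

If $g$ is affine, then $J_\ell g$ is a multiple of $\max(0,\ell)$.

**Lemma 3.** Let $B$ be a standard maximum of order $k$ with all pivots less than $m$. Then $J_\ell B$ is a linear combination of $B$ and at most $2k$ other standard maxima. These have order at most $k+1$ and pivots at most $m$.

Put

$$K_1=0,\qquad K_r=1+r(2r-3)K_{r-1}.$$

Thus $K_2=1$, $K_3=10$ and $K_4=201$. Since $K_r\le2r(r-1)K_{r-1}$ for $r\ge3$, we have $K_r\le2^{r-3}\,r!\,(r-1)!$ for $r\ge2$.

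**Lemma 4.** Let $a_1,\dots,a_r$ be affine functions on $R^n$. All the maxima $M_S=\max_{i\in S}a_i$, for $\emptyset\ne S\subseteq\{1,\dots,r\}$, have standard forms. Together these forms contain at most $K_r$ standard maxima, each of order at most $r-1$.

By distributivity, any term in $a_1,\dots,a_r$ is a minimum of some of the $M_S$. The identity

$$\min(u_1,\dots,u_s)=\sum_{\emptyset\ne A\subseteq\{1,\dots,s\}}(-1)^{|A|-1}\max_{j\in A}u_j\tag{4}$$

then makes it a linear combination of the $M_S$. So Lemma 4 applies to every term of arity $r$, and the main results follow.

**Theorem 1.** Every PWL function $f$ on $R^n$ can be written as

$$f=a+\sum_{j=1}^{T}c_j\max(0,b_{j1},\dots,b_{jk_j}),\qquad 1\le k_j\le n,\tag{5}$$

with $a$ affine, all $c_j\ne0$, and distinct standard lists $(b_{j1},\dots,b_{jk_j})$. The expression is unique up to the order of the summands.

*Proof.* The max–min theorem [11] states that a PWL function on $R^n$ is a maximum of minima of its affine components. It is therefore a term of some arity, and Lemma 4 gives existence. Lemma 2 gives uniqueness. □

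Write $T(f)$ for the number of standard maxima in (5).

**Theorem 2.** Let $f$ be an affine function plus a linear combination of terms of arities $r_1,\dots,r_N$. For every $k\ge1$, the standard form of $f$ contains at most

$$\sum_{j:\ r_j>k}K_{r_j}$$

maxima of order at least $k$. In particular, if $\tau_r(f)<\infty$, then every maximum in (5) has at most $r$ arguments, and

$$\tau_r(f)\le T(f)\le K_r\,\tau_r(f).\tag{6}$$

With $r=n+1$ this holds for every PWL function on $R^n$.

*Proof.* Expand each term by Lemma 4 and collect equal lists. By uniqueness, the result is (5). The $j$th term contributes at most $K_{r_j}$ maxima, all of order less than $r_j$, which proves the first claim.

Apply this to a shortest representation of arity at most $r$. The choice $k=1$ gives the right inequality in (6). The choice $k=r$ shows that (5) has arity at most $r$, which gives the left inequality. Finally, $\tau_{n+1}(f)<\infty$ by Theorem 1. □

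By the max–min theorem, the comparison covers every model whose basis functions have at most $r$ affine components each. In the plane, any approximation accuracy reached with $N$ enhanced hinges is also reached with an affine function and at most $10N$ standard maxima. Each of these has at most four parameters including its coefficient, and the approximant determines them all.

**Corollary.** Fix $r$, and let the dimension be part of the input. Given $f$ as a linear combination of terms of arity at most $r$, with rational data, its standard form can be computed in polynomial time. Hence in polynomial time one can decide whether two such models are the same function, find the least possible arity, and find a representation by at most $K_r\tau_r(f)$ maxima of that arity.

*Proof.* For fixed $r$, the normal form of a term as a minimum of maxima is found from its $2^r$ Boolean values. Identity (4) and the proofs of Lemmas 3 and 4 then expand it by a bounded number of linear algebra steps on matrices with at most $r$ rows. Equal lists are collected by sorting. The remaining claims follow from Theorems 1 and 2. □

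The last two theorems concern the plane and are also proved in the Appendix.

**Theorem 3.** Given an integer $N$ and a function $f$ on $R^2$ presented as a maximum of linear functions with integer coefficients, it is NP-hard to decide whether $\tau_3(f)\le N$. The same holds if only enhanced hinges, or only maxima, are allowed as terms.

The *connected pieces* of $f$ are the components of the open set on which $f$ is locally affine. They may be nonconvex and may have holes. Their number is at most the number of pieces in the sense of [8].

**Theorem 4.** Every PWL function on $R^2$ with $p\ge3$ connected pieces is a sum of at most $2p-4$ enhanced hinges. For every $p\ge4$, some function with $p$ connected pieces has $\tau_3(f)=2p-4$.

## 4 Worked Examples

Put $H(b)=\max(0,b)$ and $S_\lambda=\max(0,x_1+\lambda x_2,x_1)$. Table 1 gives the standard forms of three enhanced hinges. Each row can be checked by treating $x_2\ge0$ and $x_2\le0$ separately.

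Table 1. Standard forms of three planar functions

| $f$ | standard form | $T(f)$ |
|---|---|---|
| $\max(x_1,x_2,x_1+x_2)$ | $x_2+S_{-1}$ | 1 |
| $\max(0,x_1,x_2)$ | $H(x_1)+H(x_2)+H(x_1-x_2)-S_{-1}$ | 4 |
| $\max(0,\min(x_1-x_2,x_1+x_2))$ | $H(x_1)+H(x_1+x_2)+H(x_1-x_2)-S_1-S_{-1}$ | 5 |

When the first two rows are added, $S_{-1}$ cancels and relation (2) appears. The third function is the example used in [3]. Its standard form contains maxima of order two, so Theorem 2 confirms that it is not a sum of Breiman's hinges.

In $R^3$, the standard maxima of order three are the translates of

$$\max(0,\ x_1+\lambda x_2+\mu x_3,\ x_1+\lambda x_2,\ x_1),\qquad \max(0,\ x_1+\lambda x_2+\nu x_3,\ x_1+\mu x_3,\ x_1),$$

with $\lambda\mu\ne0$ and $\nu$ arbitrary.

## 5 Conclusion

Restricting the hinging hyperplanes model to standard maxima loses no PWL function on $R^n$ and makes all parameters unique. The restriction costs nothing in arity, and at most the dimension-free factor $K_r$ in length. In the plane, the worst-case length of the enhanced model for $p\ge4$ connected pieces is exactly $2p-4$. The constants $K_r$ for $r\ge3$ are not claimed to be optimal, and the best factor that a basis can achieve remains open.

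## Appendix

**Proof of Lemma 1.** The gradients of the $b_j$ with respect to $x_1,\dots,x_{m-1}$ are linearly independent. So there are affine functions $u_1,\dots,u_{m-1}$ of $x_m,\dots,x_n$ such that the substitution $x_s\mapsto x_s+u_s$, for $s<m$, turns every $b_j$ into $b_j+e_j$.

This substitution acts linearly on affine functions and does not change their coefficients of $x_1,\dots,x_{m-1}$. It therefore takes a monic form with pivot less than $m$ to a monic form with the same pivot. It also preserves the absence of any $x_s$ with $s<m$. Hence it carries a construction of the old list to a construction of the new one. □

**Proof of Lemma 2.** Use induction on $n$; for $n=0$ there are no lists. As in [3], one variable is frozen. Write $t=x_n$ and $\boldsymbol x'=(x_1,\dots,x_{n-1})$.

Setting $t$ equal to a constant in the construction of a list whose pivots are less than $n$ gives a standard list in $\boldsymbol x'$. A standard list of order $k$ in $\boldsymbol x'$ is determined by its *shape*, the list of its linear parts, and its *position*, the vector in $R^k$ of its constant terms. By Lemma 1, every position is allowed.

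There are three types of standard maxima on $R^n$.

*Type I: the only pivot is $n$.* The function is $\max(0,t-t_0)$.

*Type II: all pivots are less than $n$.* For each $t$ the function is a standard maximum in $\boldsymbol x'$. Its shape is fixed, and its position moves along a line $\boldsymbol p+t\boldsymbol\lambda$. The shape and the line determine the list.

*Type III: the list is (3) with $\ell=t-t_0$.* Let $\boldsymbol p$ be the position of $(b_1,\dots,b_k)$. Put $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_i,0,\dots,0)$, and let $\boldsymbol\lambda^-$ be $\boldsymbol\lambda$ with its last nonzero coordinate replaced by zero. Since

$$\max(b_i+\lambda_i\ell,\ b_i)=b_i+\max(\lambda_i\ell,0),$$

the function is, for each $t$, a standard maximum in $\boldsymbol x'$ with the shape of $(b_1,\dots,b_k)$. Its position is $\boldsymbol p+(t-t_0)\boldsymbol\lambda$ on one side of $t_0$ and $\boldsymbol p+(t-t_0)\boldsymbol\lambda^-$ on the other. The shape and the data $(t_0,\boldsymbol p,\boldsymbol\lambda)$ determine the list.

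Suppose that a finite combination over distinct lists, with nonzero coefficients, is affine. Fix a shape and consider the summands of Types II and III with that shape. For a line $\Lambda$ in time–position space, let $w_\Lambda(t)$ be the sum of the coefficients of those summands that move along $\Lambda$ near time $t$.

Only finitely many lines occur. Outside finitely many times, no summand changes its line and different lines have different positions. The induction hypothesis, applied at each such time, gives

$$w_\Lambda(t)=0\quad\text{for all but finitely many }t.\tag{A1}$$

If a summand of Type III occurs, choose one whose index $i$ is largest, with data $(t_0,\boldsymbol p,\boldsymbol\lambda)$. Let $\Lambda$ be the line through $(t_0,\boldsymbol p)$ with velocity $\boldsymbol\lambda$. A summand that joins or leaves $\Lambda$ at time $t_0$ has data $(t_0,\boldsymbol p,\boldsymbol\mu)$ with $\boldsymbol\mu=\boldsymbol\lambda$ or $\boldsymbol\mu^-=\boldsymbol\lambda$. The second case would require a larger index. So only the chosen summand joins or leaves, and $w_\Lambda$ has a nonzero jump at $t_0$. This contradicts (A1).

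Thus Type III does not occur. The coefficient of a summand of Type II is now $w_\Lambda$ for its own line, so Type II does not occur either. Finally, the functions of Type I have distinct breakpoints and are independent modulo affine functions. The combination is therefore empty. □

**Proof of Lemma 3.** The argument is a signed version of the staircase triangulation of a prism. Let $B=\max(0,c_1,\dots,c_k)$. Write $c_j=b_j+\lambda_j\ell$, where $b_j=c_j\circ\pi$ does not involve $x_m$. Put

$$G_i=\max(0,c_1,\dots,c_i,b_{i+1},\dots,b_k),\qquad 0\le i\le k.$$

By Lemma 1, these are standard maxima with the same pivots as $B$. Moreover $G_k=B$ and $G_0=B\circ\pi$.

If $\lambda_i\ne0$, rule 2 shows that

$$A_i=\max(0,c_1,\dots,c_i,b_i,\dots,b_k)$$

is a standard maximum of order $k+1$ with largest pivot $m$. It equals $G_i$ where $\lambda_i\ell\ge0$, and $G_{i-1}$ where $\lambda_i\ell\le0$. Therefore

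$$\mathbf 1_{\{\ell>0\}}\,(G_i-G_{i-1})=\begin{cases}A_i-G_{i-1},&\lambda_i>0,\\ G_i-A_i,&\lambda_i<0,\\0,&\lambda_i=0.\end{cases}$$

Summing over $i$ expresses $J_\ell B$ through $B$, the functions $G_0,\dots,G_{k-1}$, and at most $k$ functions $A_i$. □

**Proof of Lemma 4.** Let $I=\{1,\dots,r\}$. We prove the lemma by induction on $r$, together with the following claim.

(∗) If the gradients of the $a_i$, truncated to their first $m$ coordinates, are affinely independent, then all pivots in the standard form of $M_I$ are at most $m$.

The case $r=1$ is trivial. For $r\ge2$, let $\mathcal S$ be the set of standard maxima occurring in the forms of the $M_S$ with $S\ne I$. Every such $S$ lies in one of $r$ sets of size $r-1$. So $|\mathcal S|\le rK_{r-1}$, and all members of $\mathcal S$ have order at most $r-2$.

We use the cancellation identity that underlies the arity reductions in [4, 5, 12]. Let $\boldsymbol\theta\ne0$ satisfy $\sum_i\theta_i=0$, and put $P=\{i:\theta_i>0\}$ and $Q=\{i:\theta_i<0\}$. Then

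$$M_I=\sum_{\emptyset\ne S\subseteq P}(-1)^{|S|-1}M_{I\setminus S}\qquad\text{wherever }\sum_i\theta_ia_i\le0.\tag{A2}$$

Indeed, at such a point some $i\in P$ satisfies $a_i\le M_Q$. Adding $i$ to $S$ or removing it does not change $M_{I\setminus S}$. So the alternating sum over all $S\subseteq P$ vanishes.

*Case 1: the gradients are affinely dependent.* Choose $\boldsymbol\theta$ so that $\sum\theta_ia_i$ is a constant, and choose its sign so that the constant is at most zero. Then (A2) holds everywhere, and only members of $\mathcal S$ are needed. Claim (∗) is vacuous.

*Case 2: the gradients are affinely independent.* Let $m\ge1$ be least such that their truncations to $m$ coordinates are affinely independent. Consider the nonzero space of affine dependencies $\boldsymbol\theta$ among the truncations to $m-1$ coordinates. The coefficient of $x_m$ in $\sum\theta_ia_i$ is an injective linear functional on this space. The space is therefore one-dimensional, and we can normalize $\boldsymbol\theta$ so that $\ell=\sum\theta_ia_i$ is a monic form with pivot $m$.

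Let $E_-$ be the right side of (A2), and let $E_+$ be the same sum with $Q$ in place of $P$. Then $M_I=E_-$ where $\ell\le0$, and $M_I=E_+$ where $\ell\ge0$. In particular $E_+-E_-$ vanishes on $\{\ell=0\}$, so

$$M_I=E_-+J_\ell(E_+-E_-).\tag{A3}$$

Every set $I\setminus S$ occurring in $E_\pm$ omits an index with $\theta_i\ne0$. Its gradients are therefore affinely independent after truncation to $m-1$ coordinates. By (∗) for smaller sets, the standard forms of $E_\pm$ use only members of $\mathcal S$ whose pivots are less than $m$.

Now apply Lemma 3 in (A3). Each of these members produces at most $2(r-2)$ further standard maxima. The affine part produces at most one, namely $\max(0,\ell)$. All orders are at most $r-1$, and all pivots used for $M_I$ are at most $m$, which proves (∗). The total number, including $\mathcal S$, is at most $(2r-3)|\mathcal S|+1\le K_r$. □

**Creases in the plane.** The remaining proofs use the balancing condition of tropical geometry; see [13]. Give each segment across which $f$ bends a *weight*, equal to the jump of the normal derivative and positive at a convex bend. The resulting weighted set, ignoring finitely many points, is the *crease* of $f$. It depends linearly on $f$ and vanishes only when $f$ is affine.

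A segment leaving a point $v$ in the unit direction $u$ with weight $w$ exerts the *force* $wu$ at $v$. The forces at $v$ sum to zero, because after rotation by a right angle they are the successive jumps of the gradient around $v$. The *net force* at $v$ along a line through $v$ is the sum of the forces from the two halves of that line. Two facts are needed.

*Fact A. A term of arity at most three has nonzero net forces at no more than one point, and along no more than three lines. These net forces sum to zero.*

Let the term be formed from $a,b,c$. If their gradients are collinear, it is an affine function plus a function of one linear form, and all net forces vanish. Otherwise the lines $a=b$, $b=c$ and $c=a$ meet in one point $v$. The crease lies on these lines and has constant weight on each of the six rays from $v$. This proves Fact A.

For a vector $\varphi$ and a sign $s$, let $[\varphi,s]$ be the ray from $v$ with direction $s\varphi$ and weight $s\|\varphi\|$, taken to be zero if $\varphi=0$. Its force at $v$ is $\varphi$, and every weighted ray from $v$ has this form. Note that $[-\varphi,-s]=-[\varphi,s]$, and that $[\varphi,+]-[\varphi,-]$ is a whole line of weight $\|\varphi\|$.

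*Fact B. If $d\ge3$ and $\varphi_1+\dots+\varphi_d=0$, then for all signs $s_j$ the sum $\sum_j[\varphi_j,s_j]$ is the crease of a sum of $d-2$ enhanced hinges.*

The splitting of a vertex into three-piece functions also appears in [8]. The freedom to choose the signs is what will save terms below.

First let $d=3$. If the vectors are parallel, the sum is a line of constant weight or zero, and a multiple of a hinge suffices. Otherwise they are the outer normals of a triangle, scaled by the side lengths. Let $a,b,c$ vanish at $v$ and have the corners of this triangle as gradients.

- Three plus signs give the crease of $\max(a,b,c)$.
- One minus sign, say for the side $ab$, gives the crease of $\max(a,b,c)-\max(a,b)=\max(0,\min(c-a,c-b))$.
- Two or three minus signs reduce to these cases by negating all vectors and signs.

For $d>3$, put $\psi=\varphi_1+\varphi_2$ and add $[-\psi,-]+[\psi,+]=0$. This splits the sum into balanced sums of $3$ and $d-1$ rays, and induction proves Fact B.

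**Proof of Theorem 3.** It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles [14]. Take such a graph. We may assume that it has $3N$ edges with $N\ge1$. Orient the edges cyclically among the three parts, so that every triangle is a directed cycle.

Number the vertices, and assign to the edge $e$ from $i$ to $j$ the vector

$$\varphi_e=(4^j-4^i,\ 16^j-16^i).$$

The slopes $4^i+4^j$ are distinct, so no two of these vectors are parallel. If the vectors of three edges sum to zero, uniqueness of base-4 expansions shows that their heads and tails form the same multiset. There are no loops or directed 2-cycles, so the edges form a triangle. Conversely, every triangle has sum zero.

If $\sum_e\varphi_e\ne0$, no partition exists. Otherwise rotate the vectors counterclockwise by a right angle and join them in angular order to form a convex integer polygon. Let $f(\boldsymbol x)$ be the maximum of $\boldsymbol y^{\mathrm T}\boldsymbol x$ over its corners $\boldsymbol y$. This function is constructed in polynomial time, and its crease is $\sum_e[\varphi_e,+]$ with $v=0$.

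Given a partition into triangles, the proof of Fact B provides $N$ maxima of three linear functions whose sum has the same crease. The affine difference from $f$ can be absorbed into one of them.

Conversely, suppose $\tau_3(f)\le N$. The function $f$ has nonzero net forces at the origin along $3N$ lines. By Fact A, each term must supply exactly three of these lines, and no line can be supplied twice. The three net forces of each term are then three of the vectors $\varphi_e$, with sum zero. They give a partition into triangles. □

**Proof of Theorem 4.** Call a point a *vertex* if $d_v\ge3$ segments of the crease leave it. By balance, no point has exactly one such segment. If a point has exactly two, they are opposite and have equal weights. The crease is therefore a plane graph with $p$ faces, whose edges have constant nonzero weights. Let it have $V$ vertices and $E$ edges, of which $E_1$ are rays and $E_0$ are whole lines without vertices.

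A bounded edge from $u$ to $v$ with weight $w$ is the sum of two rays. One starts at $u$, passes through $v$, and has weight $w$. The other starts at $v$, has the same direction, and has weight $-w$. At their starting points these rays exert the same forces as the edge.

So the crease is a sum of $E_0$ whole lines and, for each vertex $v$, a balanced family of $d_v$ rays from $v$. By Fact B, $f$ differs by an affine function from a sum of

$$N=E_0+\sum_v(d_v-2)=2E-2V-E_1-E_0$$

enhanced hinges. Since $f$ is not affine, $N\ge1$, and the affine function can be absorbed into one term.

Add the point at infinity as a vertex, and let $C$ be the number of components of the resulting graph on the sphere. Euler's formula $(V+1)-E+p=1+C$ gives

$$N=2p-2C-E_1-E_0.$$

Hence $N\le2p-4$ unless $C=1$ and $E_1+E_0\le1$. Consider this exceptional case. When the balance equations of all vertices are added, the bounded edges cancel, so $E_1=1$ is impossible. Thus $E_1=0$, and $C=1$ forces $V=0$. The crease is then at most one line, which contradicts $p\ge3$. This proves the upper bound.

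For the lower bound, start with $f=\max(0,g)$, where $g=\min(x_1,x_2,1-x_1-x_2)$. It has four connected pieces and four vertices, all of degree three.

Choose a vertex inside $\{g>0\}$, at which components $a,b,c$ of $g$ meet. Replace $g$ by

$$\min\bigl(g,\ (a+b+c)/3-\varepsilon\bigr)$$

with $\varepsilon>0$ small. This replaces the vertex by a small triangle inside $\{g>0\}$. It adds one piece and two vertices, and all degrees remain three. Repeating the step gives, for every $p\ge4$, a function with $p$ connected pieces and $2p-4$ vertices of degree three.

At each such vertex some edge has no opposite edge, so some net force is nonzero. By Fact A, every vertex requires its own term. Hence $\tau_3(f)\ge2p-4$. □
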